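\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}
\usepackage[a4paper, total={6.25in, 9.49in}]{geometry}

\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\F{\mathcal F}
\def\E{\mathcal E}
\numberwithin{equation}{section}
\newcommand{\FBOX}{\hspace*{\fill}$\rule{0.17cm}{0.17cm}$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Integer decomposition for two g-polymatroids\\ on intersecting families of dimension at most five}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The intersection of two integral laminar g-polymatroids, in particular the polyhedron of prefix-bounded matrices, has the integer Carath\'eodory property.
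For two arbitrary integral g-polymatroids, even the integer decomposition property may fail.
We determine which intersecting families can take the place of laminar ones.

Consider the integral g-polymatroids described by a box, a plank, and upper bounds on the members of an intersecting family $\F$.
All their intersections with integral laminar g-polymatroids have the integer decomposition property if and only if the VC-dimension of $\F\cup\{\emptyset\}$ is at most five.
For lower and upper bounds on a family that is also closed under differences of properly intersecting members, the threshold is four.
Up to these thresholds, the intersection of any two such g-polymatroids, on unrelated families, has the integer Carath\'eodory property.
The reason is that each of them is a union of g-polymatroids defined by networks.

As an application, the Edmonds--Giles conjecture on packing $k$ dijoins, which is false in general, holds whenever there are no six pairwise unreachable nodes at each of which the weighted in-degree and out-degree differ modulo $k$.
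\end{abstract}

\section{Introduction}

An integer matrix is {\bf prefix-bounded} if the sum over each initial segment of each row and column lies between given bounds.
Borsik, Frank, Madarasi, and Tak\'acs~\cite{BFMT} introduced these matrices as a common generalization of several variants of alternating sign matrices.
They showed that the corresponding polyhedron is the intersection of two laminar generalized polymatroids (g-polymatroids), and deduced from a theorem of Gijswijt and Regts~\cite{GR} that it has a sign-consistent form of the integer Carath\'eodory property.
This settled a decomposition conjecture of Brualdi and Dahl~\cite{BD}.

Two sets of tools are at work in~\cite{BFMT}.
Integrality, total dual integrality, and the feasibility conditions hold for any two integral g-polymatroids.
The decomposition theorem uses network flows, and so depends on laminarity.
This leads to the following question.

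\medskip
{\it On which families of sets may we impose arbitrary submodular bounds without losing integer decomposition?}
\medskip

Integer decomposition for two g-polymatroids includes the packing of common bases of two matroids, which is intractable in general~\cite{BS1}.
The standard obstruction is the graphic matroid $M(K_4)$, paired with the partition of its edges into three perfect matchings.
On the positive side, Davies and McDiarmid~\cite{DM} proved a decomposition theorem for two strongly base orderable matroids.
B\'erczi and Schwarcz~\cite{BS2} weakened this exchange hypothesis, and showed that excluding $M(K_4)$ as a minor is not sufficient.
Takazawa and Yokoi~\cite{TY} treated laminar and some other matroids by means of g-polymatroids.
Gijswijt and Regts~\cite{GR} proved the stronger integer Carath\'eodory property for two gammoids, that is, for matroids defined by networks, and asked whether it extends to strongly base orderable matroids.

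We answer the question above for intersecting families, the usual domain of the submodular functions that define polymatroids.
The answer depends on a single number.
The {\bf dimension} of a family $\F$ is the largest size of a set $Z$ all of whose non-empty subsets have the form $F\cap Z$ with $F\in\F$.

\medskip
{\it Integer submodular upper bounds on an intersecting family always preserve integer decomposition against laminar constraints if and only if the family has dimension at most five.}
\medskip

\noindent This is Theorem~\ref{thm:one}.
Thus $K_4$, although it is not the only obstruction among minors, is the only obstruction among intersecting families.
When the same sets carry both lower and upper bounds, the cross-inequality makes the family closed under differences as well, and the threshold is four, see Theorem~\ref{thm:two}.
Up to these thresholds neither side needs to be laminar: the intersection of any two such g-polymatroids has the sign-consistent integer Carath\'eodory property, and the decomposition can be computed in polynomial time from explicit descriptions, see Theorem~\ref{thm:main}.
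In dimension six, deciding whether a decomposition exists is NP-complete.
For comparison, laminar families and families of segments have dimension at most two.

These g-polymatroids need not be defined by networks.
The V\'amos matroid, which is not even linear, already occurs in dimension four.
However, to decompose a vector $z$ into $k$ parts, we only need a network whose polyhedron contains the single point $z/k$ and stays inside the g-polymatroid.
The network may depend on $z/k$.
We build it by sliding the point, in a direction $\chi_f-\chi_e$, to smaller and smaller faces.
The core of the proof is Lemma~\ref{lem:six}, which shows that this process can get stuck only in dimension six or more.

The results have several consequences.
In a prefix-bounded matrix, the constraints on up to five rows, or five columns, may be replaced with an arbitrary joint submodular upper bound on their prefixes, see Corollary~\ref{cor:matrix}.
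Two base-polyhedra have the integer Carath\'eodory property in their intersection if each is given by a sum of integer submodular functions of at most five variables, see Corollary~\ref{cor:sum}.
Finally, Corollary~\ref{cor:dijoin} gives sufficient conditions for the Edmonds--Giles conjecture on packing dijoins~\cite{EG}.
In particular, this conjecture, and hence Woodall's, holds for every digraph whose nodes can be covered by five directed paths.

Two limits should be stated.
We do not characterize arbitrary crossing families, which arise when lower and upper bounds are imposed on different families.
Nor do we settle the question of Gijswijt and Regts for all strongly base orderable matroids.

\medskip

Section~\ref{sec:prelim} fixes the notation.
Section~\ref{sec:network} introduces locally network g-polymatroids and proves their decomposition property.
Section~\ref{sec:tangled} describes the sliding process and its obstructions.
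The main theorems are proved in Section~\ref{sec:main}, and Section~\ref{sec:special} applies them to matrices, matroids, and dijoins.

\subsection{Preliminaries}\label{sec:prelim}

All ground sets are finite.
For $x\in\R^S$ and $X\subseteq S$, let $\widetilde x(X)\coloneqq\sum_{s\in X}x(s)$, and let $\chi_X$ be the characteristic vector of $X$.
We write $X+s$, $X-s$, and $\chi_s$ when a set is the singleton $\{s\}$.
For a function $x$ on the arcs of a digraph, $\varrho_x(v)$ and $\delta_x(v)$ are its sums over the arcs entering and leaving $v$.
A {\bf box} is given by bounds $f\leq x\leq g$, and a {\bf plank} by bounds $\alpha\leq\widetilde x(S)\leq\beta$.
Lower bounds may be $-\infty$ and upper bounds may be $+\infty$, also when they are called integer.

Sets $X,Y$ are {\bf properly intersecting} if none of $X\cap Y$, $X-Y$, $Y-X$ is empty.
A family $\F$ of non-empty sets is {\bf intersecting} if it contains $X\cap Y$ and $X\cup Y$ for all properly intersecting $X,Y\in\F$.
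It is {\bf weakly partitive} if it also contains $X-Y$ for all such pairs.
Laminar families are weakly partitive, and so is the family of all segments (intervals) of a totally ordered set.

The {\bf trace} $\F|T$ consists of the non-empty sets $F\cap T$ with $F\in\F$.
We say that $\F$ {\bf shatters} $Z$ if $\F|Z$ contains every non-empty subset of $Z$.
Thus $\dim\F$, the largest size of a shattered set, is the VC-dimension of $\F\cup\{\emptyset\}$.
Taking a trace preserves both closure properties and does not increase the dimension.
By taking unions and intersections, we see that
\begin{equation}\label{eq:shatter}
\text{an intersecting family $\F$ shatters $Z$ if $|Z|\geq3$ and $Z-e\in\F|Z$ for every $e\in Z$.}
\end{equation}

A {\bf weak pair} $(p,b)$ consists of two set functions such that, for properly intersecting $X,Y$, the function $p$ satisfies the supermodular inequality, $b$ satisfies the submodular inequality, and $b(X)-p(Y)\geq b(X-Y)-p(Y-X)$.
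An {\bf integral g-polymatroid} is a polyhedron $\{x:p\leq\widetilde x\leq b\}$ given by an integer weak pair.
It is {\bf laminar} if the finite bounds lie on a laminar family, and it is a {\bf base-polyhedron} if $\widetilde x(S)$ is constant on it.
We use the following standard facts, see~\cite{Frank,Schrijver}.

\begin{proposition}\label{prop:facts}
{\bf (A)} Integral g-polymatroids are closed under integer translations, projections along coordinates, and intersections with integer boxes and planks.

\noindent{\bf (B)} If $Q\subseteq\R^S$ is an integral g-polymatroid, then $\{(x,-\widetilde x(S)):x\in Q\}$ is an integral base-polyhedron.
A non-empty integral base-polyhedron inside the unit cube is the base polytope $B(M)$ of a matroid $M$.
\FBOX
\end{proposition}

An integral g-polymatroid is {\bf upper $\F$-bounded} if it is the solution set of a system
\begin{equation}\label{eq:system}
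\widetilde x(F)\leq b(F)\ \ (F\in\F),\qquad f\leq x\leq g,\qquad \alpha\leq\widetilde x(S)\leq\beta.
\end{equation}
It is {\bf $\F$-bounded} if lower bounds $\widetilde x(F)\geq p(F)$ $(F\in\F)$ are allowed as well.
If $\F$ is intersecting and $b$ is submodular on its properly intersecting pairs, then every integer system~\eqref{eq:system} defines such a g-polymatroid.
If the two functions of a weak pair are finite on the same non-empty sets, then these sets form a weakly partitive family.

A polyhedron $P$ has the {\bf integer decomposition property} if, for each positive integer $k$, every integer vector $z\in kP$ is a sum of $k$ integer vectors of $P$.
We say that $P$ has the {\bf equitable integer Carath\'eodory property} if every such $z$ can be written as
\begin{equation}\label{eq:icp}
z=\mu_1z_1+\dots+\mu_tz_t,\qquad \mu_1+\dots+\mu_t=k,\qquad \lfloor z/k\rfloor\leq z_i\leq\lceil z/k\rceil,
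\end{equation}
with positive integers $\mu_i$ and affinely independent integer vectors $z_i\in P$.
Without the last condition, this is the integer Carath\'eodory property of~\cite{GR}.
The last condition implies the sign-consistency required in~\cite{BFMT}.

\section{Locally network g-polymatroids}\label{sec:network}

A {\bf network} on $S$ is a digraph with integer lower and upper bounds on its arcs, whose nodes include the elements of $S$, called terminals, and a further node $\rho$, called the root.
A {\bf flow} is a function $y$ on the arcs that respects the bounds and satisfies $\delta_y(v)=\varrho_y(v)$ at every node outside $S+\rho$.
The vectors $(\delta_y(s)-\varrho_y(s):s\in S)$ obtained from flows form a {\bf network g-polymatroid}.
We call a g-polymatroid $Q$ {\bf locally network} if every point of $Q$ lies in a network g-polymatroid contained in $Q$.

\begin{lemma}\label{lem:closure}
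Integer points and the rays $\R_+(\chi_e-\chi_f)$ are network g-polymatroids.
Network g-polymatroids are closed under Minkowski sums, direct sums, projections along coordinates, and intersections with integer boxes and planks.
So are locally network g-polymatroids.
\end{lemma}
\begin{proof}
An integer point is given by arcs $s\rho$ with fixed values, and the ray by one arc $ef$ with bounds $0$ and $+\infty$.
For a direct sum, identify the roots.
For a Minkowski sum, identify the corresponding terminals as well.
To project along $s$, add an unbounded arc $\rho s$ and make $s$ an ordinary node.
For a box, replace each terminal $s$ with a new terminal $s'$, joined to it by an arc $s's$ with bounds $f(s),g(s)$.
For a plank, take a new root $\rho'$ and an arc $\rho\rho'$ with bounds $\alpha,\beta$.
The last statement follows because each operation distributes over unions.
\end{proof}

The next lemma is essentially a special case of~\cite[Theorem~6]{GR}.
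We include a proof because it also gives the algorithm.

\begin{lemma}\label{lem:circ}
Let $P$ be the projection of a circulation polyhedron with integer bounds to a set $A_0$ of arcs.
Then $P$ has the equitable integer Carath\'eodory property, and~\eqref{eq:icp} can be computed in polynomial time.
\end{lemma}
\begin{proof}
Let $z\in kP$ be an integer vector.
By the integrality of circulation polyhedra, there is a feasible circulation $y$ such that $ky$ is integer and $y=z/k$ on $A_0$.
Suppose that the arcs outside $A_0$ with non-integer value contain an undirected cycle.
Then we push flow around it until one of its arcs becomes integer.
We may therefore assume that these arcs form a forest.
Let $C$ be the set of circulations between $\lfloor y\rfloor$ and $\lceil y\rceil$.
They are all feasible.
Since a forest carries no non-zero circulation, the projection to $A_0$ is injective on the affine hull of $C$.
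Hence it suffices to decompose $ky$ within $C$.

If $y$ is integer, we are done.
Otherwise, choose an integer circulation $v$ between $\lfloor y\rfloor$ and $\lceil y\rceil$, and let $\mu$ be the minimum of $k(1-|y(a)-v(a)|)$ over all arcs $a$.
This is an integer with $0<\mu<k$.
The circulation $y'\coloneqq(ky-\mu v)/(k-\mu)$ lies between $\lfloor y\rfloor$ and $\lceil y\rceil$.
On an arc $a$ attaining the minimum, $y'(a)$ is an integer different from $v(a)$.
Take $v$ with coefficient $\mu$, and continue with $y'$ and $k-\mu$.
All later circulations agree with $y'$ on $a$, so $v$ is outside their affine hull.
Every round reduces the number of non-integer arcs.
\end{proof}

\begin{proposition}\label{prop:local}
{\bf (A)} The intersection of two locally network g-polymatroids has the equitable integer Carath\'eodory property.

\noindent{\bf (B)} So does $\{x\in\R^A:\varrho_x-\delta_x\in Q\}$, where $D=(V,A)$ is a digraph and $Q\subseteq\R^V$ is a locally network g-polymatroid.
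\end{proposition}
\begin{proof}
(A) Let $z\in k(Q_1\cap Q_2)$ be an integer vector.
Choose network g-polymatroids $N_i$ with $z/k\in N_i\subseteq Q_i$.
Take the network of $N_1$ and the reverse of the network of $N_2$, and identify their roots.
For each $s\in S$, add an unbounded arc from the second copy of $s$ to the first.
Conservation at the root follows from conservation at all other nodes.
Hence the circulations of this digraph, projected to the new arcs, form $N_1\cap N_2$.
Lemma~\ref{lem:circ} decomposes $z$ within $N_1\cap N_2\subseteq Q_1\cap Q_2$.

(B) Given $z$ and $k$, choose a network g-polymatroid $N\subseteq Q$ containing $(\varrho_z-\delta_z)/k$.
Add the arcs of $D$, without bounds, between the terminals of its network.
The circulations, projected to $A$, form $\{x:\varrho_x-\delta_x\in N\}$, and Lemma~\ref{lem:circ} applies again.
\end{proof}

\section{Tangled matroids}\label{sec:tangled}

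\subsection{Sliding to a facet}

Let $M$ be a matroid on $T$ with rank function $r$.
The dimension of the polytope $B(M)$ is $|T|$ minus the number of components of $M$, and its face $\widetilde x(X)=r(X)$ is the direct sum of $B(M|X)$ and $B(M/X)$, see~\cite{FS}.
Suppose that $M$ is connected and $|T|\geq2$.
Then each facet is defined by $\widetilde x(X)\leq r(X)$ for exactly one set $X$.
We call $X$ a {\bf facet set} if, in addition, $2\leq|X|\leq|T|-2$.
The other facets lie on the boundary of the unit cube, so
\begin{equation}\label{eq:facets}
B(M)=\{x\in[0,1]^T:\widetilde x(T)=r(T),\ \ \widetilde x(X)\leq r(X)\text{ for every facet set }X\}.
\end{equation}

A family $\E$ on a ground set $T$ with $|T|\geq2$ is {\bf tangled} if it has the following properties.
\begin{itemize}
\item[(T1)] For every ordered pair of distinct $e,f\in T$, some $X\in\E$ contains $e$ but not $f$.
\item[(T2)] $|X-Y|\neq1$ for all $X,Y\in\E$.
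\item[(T3)] $3\leq|X|\leq|T|-3$ for every $X\in\E$.
\end{itemize}
A matroid is {\bf tangled} if it is connected, has at least two elements, and its facet sets satisfy~(T1).
For example, $M(K_4)$ is tangled, as its facet sets are the four triangles.

\begin{claim}\label{cl:tangled}
The facet sets of a tangled matroid form a tangled family.
\end{claim}
\begin{proof}
Let $X$ be a facet set.
By the dimension formula, $M|X$ and $M/X$ are connected.
Both have at least two elements, so $M|X$ has no coloop and $X$ is a flat.
If $X-Y=\{e\}$ for a facet set $Y$, then $e$ is spanned by $X-e\subseteq Y$, although $Y$ is a flat.
This proves~(T2).
Suppose that $X$ or $T-X$ equals $\{e,f\}$, and take a facet set $Y$ containing $e$ but not $f$.
Then $X-Y=\{f\}$ or $Y-X=\{e\}$, respectively, contradicting~(T2).
This proves~(T3).
\end{proof}

\begin{theorem}\label{thm:slide}
If a matroid $M$ has no tangled minor, then $B(M)$ is locally network.
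\end{theorem}
\begin{proof}
We use induction on the size of the ground set $T$.
If $|T|\leq1$, then $B(M)$ is an integer point.
If $M$ is disconnected, then the induction hypothesis and Lemma~\ref{lem:closure} apply.
Otherwise, as $M$ is not tangled, there are distinct $e,f\in T$ such that every facet set containing $e$ contains $f$.
Let $d\coloneqq\chi_e-\chi_f$.
Then $\widetilde d(T)=0$, and $\widetilde d(X)\leq0$ for every facet set $X$.
By~\eqref{eq:facets},
\begin{equation}\label{eq:slide}
(B(M)+\R_+d)\cap[0,1]^T\subseteq B(M).
\end{equation}

Let $x\in B(M)$, and take the largest $\lambda\geq0$ for which $y\coloneqq x-\lambda d$ is in $B(M)$.
Since $d$ is parallel to the affine hull of $B(M)$, the point $y$ lies on a facet.
This facet is the direct sum of the base polytopes of two proper minors.
By induction, it contains a network g-polymatroid $N$ with $y\in N$.
Now $(N+\R_+d)\cap[0,1]^T$ contains $x$, is a network g-polymatroid by Lemma~\ref{lem:closure}, and lies in $B(M)$ by~\eqref{eq:slide}.
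\end{proof}

\begin{remark}
The relation between $e$ and $f$ is a polyhedral form of the familiar notion that $e$ is freer than $f$.
Adding the arc $ef$ is analogous to adding a bridge to the planar network of a positroid.
The difference is that we only cover the polytope by networks, and do not represent it by one.
$\bullet$
\end{remark}

\subsection{Intersecting families}

\begin{lemma}\label{lem:six}
If an intersecting family $\F$ on $T$ includes a tangled family $\E$ on $T$, then $\dim\F\geq6$.
\end{lemma}
\begin{proof}
Add $T$ and the singletons to $\F$, which keeps it intersecting.
An element $e$ of a member $Z$ is {\bf removable} from $Z$ if $Z-e\in\F$.
We shall find a member $Z$ with six removable elements.
The six sets $Z-e$ then belong to the original family, so the lemma follows from~\eqref{eq:shatter}.

Call a pair $(Z,K)$ {\bf admissible} if $Z\in\F$, $\emptyset\neq K\subseteq Z$, and
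\begin{itemize}
\item[(a)] every element of $Z-K$ is removable from $Z$,
\item[(b)] every element of $K$ lies in a member of $\E$ contained in $Z$,
\item[(c)] $Z-c$ is a union of members of $\E$ for every $c\in K$.
\end{itemize}
The pair $(T,T)$ is admissible by~(T1).
Choose an admissible pair $(Z,K)$ with $|Z|$ minimum, and let $R$ be the set of elements removable from $Z$.

We first show that $|Z|\geq6$.
Take $c\in K$ and $X\in\E$ with $c\in X\subseteq Z$, and suppose that $|Z-c|\leq4$.
For two distinct subsets of $Z-c$ of size at least three, one of their two differences is a singleton.
By~(T2) and~(T3), at most one member of $\E$ lies in $Z-c$.
Since $Z-c\neq\emptyset$, condition~(c) gives $Z-c\in\E$.
But then $X-(Z-c)=\{c\}$ contradicts~(T2).
Thus $|Z|\geq6$, and we are done if $R=Z$.
Assume from now on that $R\neq Z$.

For distinct $g,c\in Z$, let $C_g(c)$ be the largest member of $\F$ that contains $g$ and lies in $Z-c$.
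It exists because $\{g\}\in\F$ and the members containing $g$ are closed under union.
Let $U_g(c)\coloneqq Z-C_g(c)$.
This set contains $c$ and avoids $g$, and it has three further properties.
\begin{itemize}
\item[(U1)] $U_g(c)=\{c\}$ if and only if $c\in R$.
\item[(U2)] A member of $\F$ that lies in $Z-c$ and meets $U_g(c)$ is contained in $U_g(c)$.
Otherwise, its union with $C_g(c)$ would contradict the maximality of $C_g(c)$.
\item[(U3)] If $c'\in U_g(c)$, then $U_g(c')\subseteq U_g(c)$, since $C_g(c)$ avoids $c'$.
\end{itemize}

\noindent{\bf Claim.} {\it If $c\in Z-R$ and $g\in Z-c$, then $U_g(c)\cap R$ contains a member of $\E$.}
\medskip

Choose $c_0\in U_g(c)-R$ for which $U\coloneqq U_g(c_0)$ is minimal, and let $K'\coloneqq U-R$.
Then $c_0\in K'$, and $K'\subseteq K$ by~(a).
By~(U3) and minimality, $U\subseteq U_g(c)$, and $U_g(c')=U$ for every $c'\in K'$.
Therefore~(c) and~(U2) show that
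\begin{equation}\label{eq:union}
U-c'\text{ is a union of members of $\E$ for every }c'\in K'.
\end{equation}
By~(U1), $U-c_0$ is non-empty, so it contains some $X_0\in\E$.
If $X_0\subseteq R$, the claim holds.

Suppose that $X_0$ meets $K'$.
Then $|K'|\geq2$, and~\eqref{eq:union} implies that $U$ itself is a union of members of $\E$.
Let $Z'$ be the largest member of $\F$ with $X_0\subseteq Z'\subseteq U$.
Every member of $\E$ that lies in $U$ and meets $Z'$ is contained in $Z'$.
Hence the pair $(Z',K'\cap Z')$ satisfies~(b) and~(c), and $K'\cap Z'\neq\emptyset$.
If $e\in Z'-K'$, then $e\in R$, so $Z'-e=Z'\cap(Z-e)$ is a non-empty intersection of two members of $\F$.
Thus~(a) holds as well.
As $g\notin Z'$, this contradicts the choice of $Z$, and the claim is proved.

\medskip

Fix $c\in Z-R$.
The claim, with an arbitrary $g\in Z-c$, gives a member $X\in\E$ with $X\subseteq R$.
Apply the claim again, this time with $g\in X$.
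It gives a member $X'\in\E$ inside $U_g(c)\cap R$.
Since $g\in X\subseteq Z-c$, we have $X\subseteq C_g(c)$, so $X$ and $X'$ are disjoint.
By~(T3), $|R|\geq|X|+|X'|\geq6$.
\end{proof}

\subsection{Weakly partitive families}

We need the representation theorem of Chein, Habib, and Maurer~\cite{CHM}, applied to a lowest inner node of the decomposition tree.

\begin{proposition}\label{prop:chm}
Let $\F$ be a weakly partitive family that contains its ground set and all singletons.
Let $Z$ be minimal among the members of size at least two that properly intersect no member.
Then the members properly contained in $Z$ are either the singletons, or all non-empty proper subsets of $Z$, or the proper segments of a total order of $Z$.
\FBOX
\end{proposition}

\begin{lemma}\label{lem:five}
Let $\E$ be a tangled family on $T$, and let $\F$ be a weakly partitive family on $T$ that contains $X$ or $T-X$ for every $X\in\E$.
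Then $\dim\F\geq5$.
\end{lemma}
\begin{proof}
Add $T$ and the singletons to $\F$, and take $Z$ as in Proposition~\ref{prop:chm}.
Let $\E'$ consist of the members of $\E$ that contain some but not all elements of $Z$.
It is non-empty by~(T1).
For $X\in\E'$, choose $H_X\in\{X,T-X\}$ in $\F$.
As $H_X$ does not properly intersect $Z$, it is a proper subset of $Z$.
By~(T3), $|H_X|\geq3$.
This excludes the first alternative and shows that $|Z|\geq4$.

Suppose that the third alternative holds.
Choose $X\in\E'$ with $|H_X|$ minimum.
The complements of the members of a tangled family form a tangled family, so we may assume that $X=H_X$.
Let $f$ be the last element of the segment $X$, and let $e$ be its predecessor.
Take $Y\in\E'$ containing $e$ but not $f$.
If $H_Y=Y$, then this segment ends at $e$ and is at least as long as $X$.
If $H_Y=T-Y$, then this segment starts at $f$.
In both cases $X-Y=\{f\}$, contradicting~(T2).

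Thus the second alternative holds, and the original family shatters $Z$ by~\eqref{eq:shatter}.
Suppose that $|Z|=4$, so that every $H_X$ has three elements.
By~(T2), at most one $X\in\E'$ has $H_X=X$, and at most one has $H_X=T-X$.
Hence two elements of $Z$ lie in all the sets $H_X$.
No member of $\E$ separates them, contradicting~(T1).
Therefore $|Z|\geq5$.
\end{proof}

\section{The intersection of two g-polymatroids}\label{sec:main}

\subsection{The decomposition theorem}

We say that an integral g-polymatroid is {\bf thin} if it is upper $\F$-bounded for an intersecting family $\F$ with $\dim\F\leq5$, or $\F$-bounded for a weakly partitive family $\F$ with $\dim\F\leq4$.

\begin{theorem}\label{thm:main}
{\bf (A)} Every thin g-polymatroid is locally network.

\noindent{\bf (B)} The intersection of two thin g-polymatroids has the equitable integer Carath\'eodory property.

\noindent{\bf (C)} If their describing systems are listed explicitly, then the decomposition~\eqref{eq:icp} can be computed in polynomial time, with $z$ and $k$ given in binary.
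\end{theorem}
\begin{proof}
(A) Let $Q\subseteq\R^S$ be thin with respect to $\F$, and let $x\in Q$.
Let $E\coloneqq S+s_0$ with a new element $s_0$.
Lift $Q$ to a base-polyhedron in $\R^E$ as in Proposition~\ref{prop:facts}, and let $x^+$ be the lift of $x$.
Intersect the lifted polyhedron with the box between $\lfloor x^+\rfloor$ and $\lfloor x^+\rfloor+\chi_E$, and translate it by $-\lfloor x^+\rfloor$.
We obtain the base polytope of a matroid $M$ on $E$.
It is described by one equation for the total sum, bounds on single coordinates, and upper bounds on the members of a family $\mathcal G$.
Here $\mathcal G=\F$ if $Q$ is upper $\F$-bounded, and $\mathcal G=\F\cup\{E-F:F\in\F\}$ in the two-sided case.

Suppose that $M$ has a tangled minor $M'$, with ground set $T$.
The polytope $B(M')$ arises from $B(M)$ by fixing each coordinate outside $T$ to $0$ or $1$.
Thus it has a description of the same kind, with $\mathcal G|T$ in place of $\mathcal G$.
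Each facet is defined by one of the inequalities in this description.
As $M'$ is connected, a facet determines the set that defines it, so every facet set of $M'$ belongs to $\mathcal G|T$.
By Claim~\ref{cl:tangled}, these sets form a tangled family on $T$.
This contradicts Lemma~\ref{lem:six} or Lemma~\ref{lem:five}, applied to $\F|T$.

By Theorem~\ref{thm:slide}, some network g-polymatroid inside $B(M)$ contains $x^+-\lfloor x^+\rfloor$.
Translating it back and projecting it along $s_0$ gives a network g-polymatroid inside $Q$ that contains $x$.

(B) This follows from~(A) and Proposition~\ref{prop:local}.

(C) Run the recursion of Theorem~\ref{thm:slide} for $x=z/k$.
Each polytope that occurs has an explicit description: a facet is obtained by adding an equation, and a direct summand by fixing the other coordinates at their current values.
Linear programming finds the affine hull and the facets, and these give the components and a suitable pair $e,f$.
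Each slide splits a component into two, so there are at most $|S|$ slides, and each adds $O(|S|)$ arcs to the network.
The length of a slide is the slack of a rank inequality, so all coordinates remain multiples of $1/k$.
Once the two networks are built, Lemma~\ref{lem:circ} finishes the computation.
\end{proof}

By the Sauer--Shelah lemma, the families in the definition of thinness have $O(|S|^5)$ members, so the explicit systems in Part~(C) have polynomially many inequalities.

\subsection{The thresholds}

\begin{theorem}\label{thm:one}
For an intersecting family $\F$ on $S$, the following are equivalent.

\noindent{\bf (A)} $\dim\F\leq5$.

\noindent{\bf (B)} Every upper $\F$-bounded g-polymatroid is locally network.

\noindent{\bf (C)} The intersection of every upper $\F$-bounded g-polymatroid with every thin g-polymatroid has the equitable integer Carath\'eodory property.

\noindent{\bf (D)} The intersection of every upper $\F$-bounded g-polymatroid with every integral laminar g-polymatroid has the integer decomposition property.
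\end{theorem}
\begin{proof}
Theorem~\ref{thm:main} and Proposition~\ref{prop:local} give (A)$\Rightarrow$(B)$\Rightarrow$(C).
A laminar family is weakly partitive and has dimension at most two, so (C) implies~(D).

Suppose that $\F$ shatters a six-element set $Z$, and identify $Z$ with the edge set of $K_4$.
Let $Q$ be the spanning tree polytope of $K_4$, extended by zeros on $S-Z$.
It is described by $0\leq x\leq\chi_Z$, $\widetilde x(S)=3$, and $\widetilde x(F)\leq2$ for four members $F$ whose traces on $Z$ are the triangles.
Thus $Q$ is upper $\F$-bounded.
Let $L$ be the laminar g-polymatroid in which each of the three perfect matchings of $K_4$ has sum $1$.
Then $\chi_Z\in2(Q\cap L)$.
The integer points of $Q\cap L$ are the four stars, and any two stars share an edge.
Hence $\chi_Z$ is not the sum of two of them, and~(D) fails.
\end{proof}

\begin{theorem}\label{thm:two}
For a weakly partitive family $\F$, statements (B), (C), and (D) of Theorem~\ref{thm:one}, with ``$\F$-bounded'' in place of ``upper $\F$-bounded'', are each equivalent to $\dim\F\leq4$.
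\end{theorem}
\begin{proof}
Only the counterexample changes.
Suppose that $\F$ shatters a five-element set $Z$, and identify $Z$ with the edges of $K_4$ other than one edge $s_0$.
Let $Q$ be the projection of the spanning tree polytope along $s_0$, extended by zeros on $S-Z$.
It is an integral g-polymatroid, and it is $\F$-bounded because every non-empty subset of $Z$ is a trace.
Let $L$ prescribe sum $1$ on the two perfect matchings inside $Z$.
Again $\chi_Z\in2(Q\cap L)$, and the integer points of $Q\cap L$ are the projections of the stars.
Two stars whose projections add up to $\chi_Z$ would partition all six edges, which is impossible.
\end{proof}

In dimension six, the decomposable vectors are also hard to recognize.
The reduction below is in the spirit of the hardness proof for rainbow spanning trees by B\'erczi, Cs\'aji, and Kir\'aly~\cite{BCK}.

\begin{proposition}
Let the input consist of explicit descriptions of an upper $\F$-bounded g-polymatroid $Q$, where $\F$ is an intersecting family of dimension six, and an integral laminar g-polymatroid $L$, with $\chi_S\in2(Q\cap L)$.
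It is NP-complete to decide whether $\chi_S$ is the sum of two integer points of $Q\cap L$.
\end{proposition}
\begin{proof}
Membership in NP is clear.
By Schaefer's theorem~\cite{Schaefer}, it is NP-complete to decide whether Boolean variables can be set so that each of some given quadruples has exactly two true entries.
Take one copy of $K_4$ for each occurrence of a variable, with perfect matchings $\{a,a'\}$, $\{b,b'\}$, $\{c,c'\}$.
Let $Q$ be the direct sum of their spanning tree polytopes, and let $\F$ consist of the non-empty edge sets that lie within one copy.

Partition the edges into classes as follows.
Each pair $\{c,c'\}$ is a class.
Order the copies of each variable cyclically, and pair the edge $a'$ of each copy with the edge $b$ of the next.
For each quadruple, form one class from its four edges $a$ and one from its four edges $b'$.
Let $L$ require the sum on each class to be half of its size.

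When $K_4$ is split into two spanning trees, both are paths, so each contains a perfect matching.
If $c$ and $c'$ are separated, then one tree contains $a,a'$ and the other contains $b,b'$, and both choices are possible.
The cyclic pairs force all copies of a variable to make the same choice.
The remaining classes then express exactly the conditions on the quadruples.
\end{proof}

\begin{remark}
The counterexample in Theorem~\ref{thm:one} works for every family whose trace on some six elements includes the four triangles of $K_4$.
We do not know whether this is the only obstruction for arbitrary crossing families.
Note also that our theorems quantify over all bounds.
Special bounds on families of large dimension may still give integer decomposition, as in Edmonds' theorem on disjoint arborescences.
$\bullet$
\end{remark}

\section{Special classes}\label{sec:special}

\subsection{Matrices}

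Partition the rows of an $m\times n$ array into groups, and do the same with the columns.
On each group, impose constraints of one of the following two types.
\begin{itemize}
\item {\bf Joint prefix bounds.} Choose one, possibly empty, prefix in each line of the group, and let $j$ be the vector of their lengths.
The sum of all entries in these prefixes is at most $\Gamma(j)$.
Here $\Gamma$ is integer-valued, $\Gamma(0)=0$, and $\Gamma(i)+\Gamma(j)\geq\Gamma(i\wedge j)+\Gamma(i\vee j)$.
\item {\bf Segment bounds.} The group is a single line, and its segments carry lower and upper bounds that form an integer weak pair.
\end{itemize}
The second type includes the constraints of both the prefix-bounded and the segment-bounded matrices of~\cite{BFMT}.

\begin{corollary}\label{cor:matrix}
If every group has at most five lines, then the polyhedron defined by these constraints, together with integer bounds on the entries and on their total sum, has the equitable integer Carath\'eodory property.
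In particular, a $(0,\pm1)$-matrix that satisfies $k$ times all the bounds is the sum of $k$ $(0,\pm1)$-matrices with disjoint supports, each of which satisfies the bounds.
\end{corollary}
\begin{proof}
In a group of the first type, the non-empty unions of prefixes form an intersecting family.
A shattered set has at most one position in each line, so the dimension is at most five.
The segments of a line form a weakly partitive family of dimension at most two.
Thus each group defines a thin g-polymatroid.
By Theorem~\ref{thm:main} and Lemma~\ref{lem:closure}, the row constraints together with the box and the plank define a locally network g-polymatroid, and so do the column constraints.
Apply Proposition~\ref{prop:local}.
\end{proof}

Groups of six lines cannot be allowed.
Indeed, the counterexample in Theorem~\ref{thm:one} is a $6\times1$ array with joint bounds on its rows, in which the column prefixes of lengths $2$, $4$, and $6$ have sums $1$, $2$, and $3$.

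\begin{remark}\label{rem:positroid}
For segment bounds alone, one can also argue from known results.
A matroid whose base polytope is described by cyclic intervals is a positroid~\cite{ARW}, and positroids are gammoids~\cite{Postnikov}, so the theorem of~\cite{GR} applies in each unit box.
This route is not available for joint bounds on four or five lines, which include the V\'amos matroid.
$\bullet$
\end{remark}

\subsection{Matroids and sums of submodular functions}

\begin{corollary}\label{cor:matroid}
Let $M_1$ and $M_2$ be loopless matroids on $S$.
Suppose that the connected flats of each $M_i$ belong to an intersecting family of dimension at most five.
Then the polytope of common independent sets and the polytope of common bases have the equitable integer Carath\'eodory property.
In particular, $S$ can be partitioned into $k$ common independent sets if and only if it can be partitioned into $k$ independent sets in each matroid.
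\end{corollary}
\begin{proof}
The independent set polytope of a loopless matroid is described by the unit cube and the rank inequalities of the connected flats~\cite{Schrijver}.
Adding a plank gives the base polytope.
Hence all these polytopes are thin, and Theorem~\ref{thm:main} applies.
\end{proof}

For example, the connected flats of the V\'amos matroid are singletons or unions of some of four disjoint pairs, so this matroid is covered, with dimension four.
The next corollary allows families of unbounded dimension.

\begin{corollary}\label{cor:sum}
Let each of $b_1,b_2:2^S\rightarrow\Z$ be a sum of integer-valued submodular functions that vanish on $\emptyset$ and depend on at most five elements each.
Then the intersection of the base-polyhedra of $b_1$ and $b_2$ has the equitable integer Carath\'eodory property.
With six in place of five, even the integer decomposition property may fail.
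\end{corollary}
\begin{proof}
The base-polyhedron of each term is thin.
The base-polyhedron of a sum is the Minkowski sum of those of its terms~\cite{Frank}, so it is locally network by Lemma~\ref{lem:closure}.
Apply Proposition~\ref{prop:local}.
For the last statement, take the rank functions of $M(K_4)$ and of the partition matroid of its perfect matchings.
\end{proof}

\begin{remark}
Theorem~\ref{thm:slide} also covers matroids that are not strongly base orderable.
First, $M(K_4)$ is the only tangled matroid on at most six elements.
Indeed, by~(T2) and~(T3), there are exactly six elements, and the facet sets are triples that pairwise share at most one element.
By~(T1), each element lies in at least two triples, and hence in exactly two.
So there are four triples, arranged as the triangles of $K_4$.
Each has rank two, as its elements are intersections of flats, and adding the four facet inequalities shows that the matroid has rank three.

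Now consider the ten-element matroid $M_\alpha$ of Bonin and Savitsky~\cite{BoSa}, see also~\cite{BS2}.
It is an excluded minor for strong base orderability, so it has no $M(K_4)$ minor.
Its cyclic flats, which describe its base polytope within the unit cube, are unions of blocks of a partition into six blocks.
A tangled minor would therefore have at most one element in each block.
Hence there is none, and $B(M_\alpha)$ is locally network.
$\bullet$
\end{remark}

\subsection{Packing dijoins}

Let $D=(V,A)$ be a weakly connected digraph with weights $w:A\rightarrow\Z_+$, and let $k$ be a positive integer.
If no arc enters a set $U$ with $\emptyset\neq U\neq V$, then the arcs leaving $U$ form a {\bf dicut}.
A {\bf dijoin} is a set of arcs that meets every dicut.
Edmonds and Giles~\cite{EG} conjectured that if every dicut has weight at least $k$, then there are $k$ dijoins using each arc $a$ at most $w(a)$ times.
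The case $w\equiv1$ is Woodall's conjecture, and Schrijver~\cite{Sch80} disproved the weighted statement.

Call a node $v$ {\bf unbalanced} if $\varrho_w(v)-\delta_w(v)$ is not divisible by $k$.
Abdi, Cornu\'ejols, and Zlatin~\cite{ACZ} showed that the problem is governed by a matroid arising from these nodes.
They proved the conjecture when this matroid is strongly base orderable, and when the residues of $\delta_w(v)-\varrho_w(v)$ modulo $k$ add up to at most $2k$.
We use the same idea of restricting attention to the unbalanced nodes.
The following conditions put no bound on their number.

\begin{corollary}\label{cor:dijoin}
Suppose that every dicut has weight at least $k$, and that one of the following holds.

\noindent{\bf (A)} Among any six unbalanced nodes, one is reachable from another in $D$, where arcs of weight zero may be used.

\noindent{\bf (B)} $D$ has a plane embedding with all unbalanced nodes on the boundary of one face.

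\noindent Then there are $k$ dijoins such that each arc $a$ lies in at most $w(a)$ of them.
\end{corollary}
\begin{proof}
Let $\F$ be the intersecting family of the non-empty node sets that no arc enters, and let
\[
B\coloneqq\{y\in\R^V:\widetilde y(V)=0,\ \ \widetilde y(U)\leq-1\text{ for every }U\in\F,\ U\neq V\}.
\]
A constant function on the crossing family $\F-\{V\}$ is crossing submodular, so $B$ is an integral base-polyhedron~\cite{Fujishige,Frank}.
It contains $y_0\coloneqq(\varrho_w-\delta_w)/k$.
Let $Q$ be its intersection with the box between $\lfloor y_0\rfloor$ and $\lceil y_0\rceil$, and let $T$ be the set of unbalanced nodes.
Then $Q$ is the direct sum of an integer point on $V-T$ and an upper $(\F|T)$-bounded base-polyhedron $Q'$ on $T$.
We show that $Q'$ is thin.

If $v$ is reachable from $u$, then every member of $\F$ containing $v$ contains $u$.
Hence the nodes of a shattered set are pairwise unreachable, and~(A) gives $\dim(\F|T)\leq5$.

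Now assume~(B).
In the description of $B$, it suffices to keep the sets $U$ for which both $U$ and $V-U$ induce weakly connected subgraphs.
Indeed, the inequality of a disconnected set follows from those of its components.
If $U$ is connected and $W_1,\dots,W_q$ are the components of $V-U$, then the sets $V-W_i$ are of the required kind, and $\widetilde y(U)=\sum_i\widetilde y(V-W_i)$.
Place a new node in the given face and join it to the nodes of $T$.
The new edges order $T$ cyclically.
If $t_1,t_3\in U$ and $t_2,t_4\notin U$ alternated in this order, then a $t_1t_3$-path in $U$, closed up through the new node, would separate $t_2$ from $t_4$.
So for each set $U$ that we kept, $U\cap T$ or $T-U$ is empty or a segment of a fixed total order of $T$.
As the total sum is constant, $Q'$ is described by a box and by lower and upper bounds on segments, and it is thin.

Thus $Q$ is locally network in both cases.
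By Part~(B) of Proposition~\ref{prop:local}, $w=x_1+\dots+x_k$ with integer vectors $x_i\geq\lfloor w/k\rfloor\geq0$ such that $\varrho_{x_i}-\delta_{x_i}\in B$.
Each $x_i$ has sum at least $1$ on every dicut, so the supports of $x_1,\dots,x_k$ are the required dijoins.
\end{proof}

Condition~(A) holds for all $w$ and $k$ if $V$ can be covered by five directed paths, and also if $D$ has no six pairwise non-adjacent nodes.
The number six in~(A) cannot be raised to seven, since Schrijver's counterexample has exactly six unbalanced nodes.
In Part~(B), the facts on positroids quoted in Remark~\ref{rem:positroid} could replace Theorem~\ref{thm:main}.

\begin{thebibliography}{99}

\bibitem{ACZ} A.~Abdi, G.~Cornu\'ejols, and M.~Zlatin. On packing dijoins in digraphs and weighted digraphs. {\it SIAM J. Discrete Math.} 37, 2023. arXiv:2202.00392.

\bibitem{ARW} F.~Ardila, F.~Rinc\'on, and L.~Williams. Positroids and non-crossing partitions. {\it Trans. Amer. Math. Soc.} 368, 2016.

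\bibitem{BCK} K.~B\'erczi, G.~Cs\'aji, and T.~Kir\'aly. On the complexity of packing rainbow spanning trees. {\it Discrete Math.} 346, 2023.

\bibitem{BS1} K.~B\'erczi and T.~Schwarcz. Complexity of packing common bases in matroids. {\it Math. Program.} 188, 2021.

\bibitem{BS2} K.~B\'erczi and T.~Schwarcz. Partitioning into common independent sets via relaxing strongly base orderability. arXiv:2302.01445, 2023.

\bibitem{BoSa} J.~E.~Bonin and T.~J.~Savitsky. An infinite family of excluded minors for strong base-orderability. {\it Linear Algebra Appl.} 488, 2016.

\bibitem{BFMT} N.~A.~Borsik, A.~Frank, P.~Madarasi, and T.~Tak\'acs. Prefix-bounded matrices. arXiv:2505.10739, 2025.

\bibitem{BD} R.~A.~Brualdi and G.~Dahl. Multi-alternating sign matrices, 2023.

\bibitem{CHM} M.~Chein, M.~Habib, and M.~C.~Maurer. Partitive hypergraphs. {\it Discrete Math.} 37, 1981.

\bibitem{DM} J.~Davies and C.~McDiarmid. Disjoint common transversals and exchange structures. {\it J. London Math. Soc.} (2) 14, 1976.

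\bibitem{EG} J.~Edmonds and R.~Giles. A min-max relation for submodular functions on graphs. {\it Ann. Discrete Math.} 1, 1977.

\bibitem{FS} E.~M.~Feichtner and B.~Sturmfels. Matroid polytopes, nested sets and Bergman fans. {\it Port. Math.} 62, 2005.

\bibitem{Frank} A.~Frank. {\it Connections in Combinatorial Optimization}. Oxford University Press, 2011.

\bibitem{Fujishige} S.~Fujishige. Structures of polyhedra determined by submodular functions on crossing families. {\it Math. Program.} 29, 1984.

\bibitem{GR} D.~Gijswijt and G.~Regts. Polyhedra with the integer Carath\'eodory property. {\it J. Combin. Theory Ser. B} 102, 2012. arXiv:1004.4552.

\bibitem{Postnikov} A.~Postnikov. Total positivity, Grassmannians, and networks. arXiv:math/0609764, 2006.

\bibitem{Schaefer} T.~J.~Schaefer. The complexity of satisfiability problems. In {\it Proc. 10th ACM Symposium on Theory of Computing}, 1978.

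\bibitem{Sch80} A.~Schrijver. A counterexample to a conjecture of Edmonds and Giles. {\it Discrete Math.} 32, 1980.

\bibitem{Schrijver} A.~Schrijver. {\it Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.

\bibitem{TY} K.~Takazawa and Y.~Yokoi. A generalized-polymatroid approach to disjoint common independent sets in two matroids. {\it Discrete Math.} 342, 2019. arXiv:1805.05528.

\end{thebibliography}

\end{document}
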